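\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\env}{\mathrm{env}}
\newcommand{\gR}{\nabla_{\mathcal{R}}}
\newcommand{\bO}{\mathbf{\Omega}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\allowdisplaybreaks

\title{An Ode to the Action:\\ Near-Optimal Training Rates for ODEtoODE Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the training of ODEtoODE policies, Neural ODEs whose weights flow on the orthogonal group, by evolution strategies. The known guarantee bounds the squared Riemannian gradient of the smoothed return by $O(\tau^{-1/2+\epsilon})$ after $\tau$ steps. It is conditional on bounded iterates, and its constant is polynomial in the number of parameters and in general exponential in the horizon $K$. Under the same assumptions we prove an unconditional bound of order $(K^2m/\tau)^{2/3}$ for the normalized squared gradient, up to logarithms, where $m$ is the dimension of an action. The depth does not enter. The width enters only logarithmically when perturbed weights are kept orthogonal. The mechanism is to average the Gaussian perturbation over all parameters that would have produced the observed actions, which costs computation but no rollouts. We also show that no algorithm beats $(m/\tau)^{2/3}$ by a fixed power of $m$ or $\tau$, even when $K=1$. Both exponents are therefore optimal.
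\end{abstract}

\section{Introduction}
A Neural ODE \cite{chen} replaces the layers of a network by a flow. In the ODEtoODE architecture of Choromanski et al.\ \cite{ode}, the weights follow a second flow:
\[
\dot{\bx}_t=f(\bW_t\bx_t),\qquad \dot{\bW}_t=\bW_t\,b_\psi(t,\bW_t).
\]
Here $b_\psi$ is skew-symmetric, so $\bW_t$ remains orthogonal.

The main theorem of \cite{ode} concerns such networks used as reinforcement learning policies and trained by evolution strategies (ES) \cite{salimans}. Let $F_\sigma$ be the Gaussian smoothing of the return. The theorem states that Riemannian stochastic gradient ascent satisfies
\begin{equation}\label{eq:old}
\min_{t<\tau}\E\big[\|\gR F_\sigma(\theta^{(t)})\|^2\,\big|\,\mathcal F_{\tau,D,D_b}\big]\le\mathcal E\,\tau^{-1/2+\epsilon},
\end{equation}
with $\mathcal E$ independent of the depth. The event $\mathcal F_{\tau,D,D_b}$ says that the unconstrained parameters stay within radii $D$ and $D_b$. The proof gives a constant proportional to $l^{3/2}e^{4D^2}$, where $l$ is the number of parameters. It is also exponential in the horizon unless the environment is strongly contractive.

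An environment never sees the parameters of a policy. It sees only $K$ actions in $\R^m$. We show that the size of this action sequence controls the number of rollouts needed. Our contributions are as follows.
\begin{itemize}
\item We construct first- and second-order ES estimators whose variance is bounded by the number of bits in an action sequence (Sec.~\ref{sec:est} and \ref{sec:var}).
\item We replace \eqref{eq:old} by an unconditional rate $\tau^{-2/3}$. Its constant is polynomial in the horizon, logarithmic in the Lipschitz constants, and governed by $m$ in place of $l$ (Sec.~\ref{sec:upper}).
\item We prove a lower bound with the same exponents of $m$ and $\tau$. It holds at every depth and width, against algorithms that query the environment at arbitrary inputs (Sec.~\ref{sec:lower}).
\end{itemize}
The Appendix contains the proofs. Sec.~\ref{sec:conc} lists what remains open.

\section{Related work}
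\textbf{Variance reduction.} The exponent $2/3$ is familiar from recursive momentum \cite{storm}, including its Riemannian form \cite{hangao}. Xu, Gao and Gu \cite{xu} apply recursive variance reduction to exploration in parameter space. Our outer loop is the Hessian-aided momentum of \cite{shen,saleh,fat}, and we claim no novelty for it. With ordinary ES estimators these methods pay for a variance of order $l$.

\textbf{Zeroth-order optimization.} Guarantees based on smoothing \cite{ns} usually grow with the dimension and polynomially with the Lipschitz constant of the objective. This includes the optimal bounds for Goldstein stationarity \cite{ks,bk}, a notion extended to manifolds in \cite{sss}. In our problem the dimension is $l$ and the Lipschitz constant can be exponential in $K$.

\textbf{Using the actions.} Vemula, Sun and Bagnell \cite{vemula} show that exploring in action space trades the dependence on $l$ for a dependence on $K$ and $m$. Their rate is $\tau^{-1/4}$, for the unsmoothed return, and requires smooth value functions. Trajectories supply control variates for ES in \cite{tang}. Closest to our estimator is the work of Nakashima and Kobayashi \cite{nk}, who Rao--Blackwellize the ES gradient using the realized input. To the idea of conditioning we add a variance bound that is uniform over the policy class, its second-order analogue, and the resulting rate. The first-order bound is a Gaussian form of the level-one inequality \cite{odonnell}.

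\textbf{Lower bounds.} Hidden chains \cite{vavasis,carmon} give optimal accuracy exponents for stochastic gradients \cite{arjevani} and for policy-gradient oracles \cite{paczolay}. Joint lower bounds in dimension and accuracy for function-value oracles were proved in \cite{zhang,xia}. Our setting has an additional constraint: the objective must be the Gaussian smoothing of the same bounded function that the algorithm evaluates exactly. Our construction borrows the hidden chain, the winding valley of Nesterov's Chebyshev--Rosenbrock function \cite{go}, and the principle that a product of slightly biased signs is almost unbiased \cite{sv}.

\section{Improving ES via conditioning on actions}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm. The ISO-ODEtoODE policy of depth $N$ and width $n$ maps a state $\bs\in\R^d$ to the action $g_\theta(\bs)=\bO_2\bx_N\in\R^m$, where
\[
\bx_0=\bO_1\bs,\qquad \bx_i=\bx_{i-1}+\tfrac1Nf(\bW_i\bx_{i-1}+\bb),\qquad
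\bW_i=\bW_{i-1}\exp\big(\tfrac1N[\bW_{i-1}^\top\mathbf Q\bW_{i-1},\mathbf N]\big).
\]
The parameter $\theta=(\bO_1,\bO_2,\bb,\mathbf N,\mathbf Q,\bW_0)$ lies in
\[
\D=\mathcal{ST}(n,d)\times\mathcal{ST}(m,n)\times\R^n\times\mathrm{Sym}(n)^2\times\mathcal O(n)\subset\R^l,\qquad l=nd+mn+n+3n^2 .
\]
Matrices in $\mathcal{ST}$ have orthonormal columns if they are tall or square, and orthonormal rows if they are wide. A rollout starts at a fixed $\bs_0$ and follows $(\bs_{k+1},l_{k+1})=\env(\bs_k,\ba_k)$ with $\ba_k=g_\theta(\bs_k)$. We denote the two outputs of $\env$ by $\env^{(1)}$ and $\env^{(2)}$. The return and its smoothing are
\[
F(\theta)=\sum_{k=1}^Kl_k,\qquad F_\sigma(\theta)=\E F(\theta+\sigma\xi),\qquad\xi\sim\mathcal N(0,I_l).
\]
Perturbed parameters leave $\D$, so the policy must be defined there. We treat two conventions. The \emph{literal} one symmetrizes $\mathbf N$ and $\mathbf Q$ and runs the recursion as written. The \emph{orthogonal} one also replaces $\bW_0$ by its orthogonal polar factor. In both, the bracket is skew-symmetric, so all the $\bW_i$ have the same operator norm.

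The Riemannian gradient is $\gR F_\sigma(\theta)=\Pi_\theta\nabla F_\sigma(\theta)$. The linear map $\Pi_\theta$ and the update $\mathrm{Exp}_\theta$ act blockwise:
\[
\begin{array}{l|c|c}
\text{block}&\Pi_\theta G&\mathrm{Exp}_\theta(A)\\\hline
\text{tall or square }\bO\text{, including }\bW_0&G\bO^\top-\bO G^\top&e^{2A}\bO\\
\text{wide }\bO&\bO^\top G-G^\top\bO&\bO e^{2A}\\
\bb&G&\bb+A\\
\mathbf N\text{, and likewise }\mathbf Q&(G+G^\top)/2&\mathbf N+A
\end{array}
\]
In \cite{ode} the first formula is used for wide blocks too. For such a block it equals $\bO(\Pi_\theta G)\bO^\top$, whose norm is at most $\|\Pi_\theta G\|$. Our upper bounds therefore cover that definition as well.

\subsection{Shaping the estimators}\label{sec:est}
\paragraph{Plain estimators:} Draw $\xi$, run one rollout at $\theta+\sigma\xi$, and for $v\in\R^l$ put
\[
\mathcal D_1(\theta)=\sigma^{-1}F(\theta+\sigma\xi)\,\xi,\qquad
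\mathcal D_2(\theta,v)=\sigma^{-2}F(\theta+\sigma\xi)\,(\langle\xi,v\rangle\xi-v).
\]
\paragraph{Conditioned estimators:} Fix an integer $\Gamma\ge2$. Let $[\ba]$ be obtained by clipping each coordinate of $\ba$ to $[-\Gamma^{3K},\Gamma^{3K}]$ and rounding it to the nearest multiple of $\Gamma^{-3K}$. A \emph{rounded rollout} executes $[g_\theta(\bs_k)]$ at each step. Call its return $\widehat F(\theta)$.

Group the points of $\R^l$ into classes according to the action sequence of their rounded rollout. There are at most $(2\Gamma^{6K}+1)^{Km}\le\Gamma^{8K^2m}$ classes, and $\widehat F$ is constant on each. Suppose a rounded rollout at $\theta+\sigma\xi$ produces $(\bs_k,\ba_k)_{k<K}$. By induction on $k$, its class is
\begin{equation}\label{eq:class}
C=\{\theta'\in\R^l:\ [g_{\theta'}(\bs_k)]=\ba_k\text{ for all }k<K\}.
\end{equation}
Thus one rollout determines $C$, and membership in $C$ can be tested without the environment. With $\xi'$ an independent standard Gaussian, put
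\begin{align*}
\mathcal D_1(\theta)&=\sigma^{-1}\widehat F(\theta+\sigma\xi)\ \E_{\xi'}[\,\xi'\mid\theta+\sigma\xi'\in C\,],\\
\mathcal D_2(\theta,v)&=\sigma^{-2}\widehat F(\theta+\sigma\xi)\ \E_{\xi'}[\,\langle\xi',v\rangle\xi'-v\mid\theta+\sigma\xi'\in C\,].
\end{align*}

\subsection{Learning with the estimators}\label{sec:alg}
Let $B$ bound the absolute value of every return, and let $\cH$ be the variance parameter from Lemma~\ref{lem:var} below. For a budget $\tau$, set
\[
\bar\sigma=\max(1,\sigma),\qquad\alpha=(\cH\tau^2)^{-1/3},\qquad\beta=\frac{(\cH^2\tau)^{-1/3}}{20\bar\sigma},\qquad\eta=\frac{\beta\sigma^2}{B}.
\]
Let $\mathrm{clip}$ be the projection onto the ball of radius $B/\sigma$. Let $G_0$ be the clipped average of $\tau$ independent copies of $\mathcal D_1(\theta^{(0)})$. For $t=0,\dots,\tau-1$, draw $U_t$ uniformly from $[0,1]$ and update
\begin{equation}\label{eq:alg}
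\begin{aligned}
\theta^{(t+1)}&=\mathrm{Exp}_{\theta^{(t)}}\big(\eta\,\Pi_{\theta^{(t)}}G_t\big),\qquad\qquad v_t=\theta^{(t+1)}-\theta^{(t)},\\
G_{t+1}&=\mathrm{clip}\Big((1-\alpha)\big(G_t+\mathcal D_2(\theta^{(t)}+U_tv_t,v_t)\big)+\alpha\,\mathcal D_1(\theta^{(t+1)})\Big).
\end{aligned}
\end{equation}
Every estimator uses a fresh perturbation. The iterates stay in $\D$, and the total number of rollouts is $3\tau$.

The conditional expectations need not be computed exactly. One may average $l+1$ independent samples obtained by rejection from \eqref{eq:class}. By the plain case of Lemma~\ref{lem:var}, applied to $\widehat F$, this adds at most $1$ to $\cH$. The expected number of trials is at most $(l+1)\Gamma^{8K^2m}$. Conditioning therefore saves rollouts at a computational cost that may be exponential in $K^2m$.

\section{Theoretical results}
\subsection{Conditioning removes the parameter count from the variance}\label{sec:var}
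\begin{lemma}[variance from action bits]\label{lem:var}
For the plain estimators let $\Phi=F$ and $\cH=l+1$. For the conditioned estimators let $\Phi=\widehat F$ and $\cH=56K^2m\log\Gamma+21$. In both cases, for all $\theta,v\in\R^l$,
\begin{align*}
\E\mathcal D_1(\theta)&=\nabla\Phi_\sigma(\theta),&\E\|\mathcal D_1-\E\mathcal D_1\|^2&\le\cH B^2\sigma^{-2},\\
\E\mathcal D_2(\theta,v)&=\nabla^2\Phi_\sigma(\theta)v,&\E\|\mathcal D_2-\E\mathcal D_2\|^2&\le\cH B^2\sigma^{-4}\|v\|^2.
\end{align*}
\end{lemma}

\subsection{An unconditional rate for ODEtoODE policies}\label{sec:upper}
We work under the two assumptions of \cite{ode}.
\begin{assumption}\label{as:env}
We have $|\env^{(2)}|\le M$. The maps $\env^{(1)}$ and $\env^{(2)}$ are Lipschitz, with constants $L_1$ and $L_2$, for the distance $\|\bs-\bs'\|+\|\ba-\ba'\|$.
\end{assumption}
\begin{assumption}\label{as:f}
The activation $f$ is $1$-Lipschitz and $f(0)=0$.
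\end{assumption}
Let $\varkappa=0$ in the orthogonal convention and $\varkappa=\sigma\sqrt{n+\log\tau}$ in the literal one. Define
\[
\Lambda=\varkappa+\log\Big(\tau+d+m+n+\sigma+L_1+\tfrac{L_2}{M}+\|\bs_0\|+\|\env^{(1)}(0,0)\|+\|\bb^{(0)}\|\Big).
\]

\begin{thm}\label{th:upper}
Let $\sigma>0$, $\tau\ge1$, $\theta^{(0)}\in\D$ and $B=KM$. The iterates \eqref{eq:alg} satisfy
\begin{equation}\label{eq:main}
\frac1\tau\sum_{t=0}^{\tau-1}\E\|\gR F_\sigma(\theta^{(t)})\|^2\le130\,\bar\sigma\,\frac{K^2M^2}{\sigma^2}\Big(\frac{\cH}{\tau}\Big)^{2/3}
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(a)] Assumptions \ref{as:env} and \ref{as:f} hold, and the conditioned estimators are used with $\Gamma$ from \eqref{eq:Gamma}. Then $\cH=O(K^2m\Lambda)$, with an absolute constant.
\item[(b)] $F$ is measurable, $|F|\le KM$, and the plain estimators are used. Then $\cH=l+1$.
\end{enumerate}
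\end{thm}

The left side of \eqref{eq:main} involves the original, unrounded objective, and it dominates the minimum over $t$. No event is conditioned on. Part (b) is what standard variance reduction gives, and it is as cheap per step as ordinary ES. Part (a) replaces its factor $l\ge3n^2$ by one that grows like $\log n$ in the orthogonal convention and like $\sigma\sqrt n+\log n$ in the literal one. For scale, $\sigma\sqrt n\le0.8$ in the reinforcement learning experiments of \cite{ode}.

\subsection{The exponents cannot be improved}\label{sec:lower}
\begin{thm}\label{th:lower}
For every $\gamma\in(0,1)$ there is $k_0$ such that, for every $k_1\ge k_0$, there are $m_0$ and $C$ with the following property. Let $m\ge m_0$ and $m^{k_0}\le\tau\le m^{k_1}$, let $N,n,d$ be arbitrary, and fix either convention. Then there are $\sigma\in[m^{-\gamma},1]$ and an activation $f(x)=\min(|x|,c_0)$, $c_0>0$, for which the following holds.

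Consider any randomized algorithm that evaluates $\env$ at most $\tau$ times, at inputs of its choice, and returns $\widehat\theta\in\D$. There is a deterministic environment satisfying Assumption~\ref{as:env} with $K=M=L_1=1$, $L_2\le(n\tau)^C$, $\bs_0=0$ and $\env^{(1)}\equiv0$, on which
\[
\E\|\gR F_\sigma(\widehat\theta)\|^2\ge\frac{m^{-\gamma}}{\sigma^2}\Big(\frac m\tau\Big)^{2/3}.
\]
\end{thm}

Start \eqref{eq:alg} on these instances with $\bb^{(0)}=0$. Theorem~\ref{th:upper}(a) then gives $O(\sigma^{-2}(m\log\tau/\tau)^{2/3})$ for all $n\le\tau$ in the orthogonal convention, and for $n\le\sigma^{-2}$ in the literal one. The two theorems agree up to a logarithm and the factor $m^\gamma$, with $\gamma$ arbitrarily small. In particular, no guarantee of the form $\mathrm{poly}(l,1/\sigma,\Lambda)\,\tau^{-2/3-c}$ with $c>0$ is possible.

The hard reward contains a chain of $T$ locks, folded into a small ball, and its gradient is small only beyond the last locks. Each lock guards a hint, of strength about $1/T$, for the next key. A single bit of such a hint could be read with about $T^2$ queries, whatever the dimension. We therefore split each bit of the key into shares whose product is that bit. Gradient flow recombines the shares, while an algorithm needs about $mT^2$ queries to learn anything about their products. The total is about $mT^3$ queries for a gradient of size about $1/T$.

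\section{Conclusion}\label{sec:conc}
The rollout complexity of training an ODEtoODE policy is governed by its action sequence, and $2/3$ is the optimal exponent of both $m$ and $1/\tau$. We do not know the optimal power of $K$, or whether Theorem~\ref{th:upper}(a) can be attained with polynomial computation. Theorem~\ref{th:lower} uses a clipped activation and a reward with a large Lipschitz constant. It does not exclude faster rates whose constants are polynomial in $L_2$ or superpolynomial in the dimension.

\section{Broader impact}
\paragraph{Expensive environments:} This work is theoretical and reports no experiments. Its trade of computation for rollouts is relevant where interaction is the scarce resource, as in robotics.
\paragraph{Other architectures:} Lemma~\ref{lem:var} holds for every measurable policy class. The orthogonal flow keeps the required number of bits per action independent of the depth.

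\newpage
\appendix
\section*{APPENDIX: An Ode to the Action}
We use the following facts throughout. Let $\Phi$ be measurable with polynomial growth. Differentiating the Gaussian density gives
\begin{equation}\label{eq:score}
\nabla\Phi_\sigma(\theta)=\sigma^{-1}\E[\Phi(\theta+\sigma\xi)\xi],\qquad\nabla^2\Phi_\sigma(\theta)=\sigma^{-2}\E[\Phi(\theta+\sigma\xi)(\xi\xi^\top-I)].
\end{equation}
Testing against a unit vector and applying Cauchy--Schwarz yields
\begin{equation}\label{eq:smooth}
\|\nabla\Phi_\sigma(\theta)\|\le\sigma^{-1}\|\Phi(\theta+\sigma\xi)\|_{L^2},\qquad\|\nabla^2\Phi_\sigma(\theta)\|_{\rm op}\le\sqrt2\,\sigma^{-2}\|\Phi(\theta+\sigma\xi)\|_{L^2}.
\end{equation}
Also, $\|\Pi_\theta G\|\le2\|G\|$ for $\theta\in\D$.

\section{Proof of Lemma \ref{lem:var}}
\begin{proof}
The means follow from \eqref{eq:score}. In the conditioned case we also use the tower property and the fact that $\widehat F$ is constant on classes. For the variances it suffices to bound second moments. The plain case follows from $\E\|\xi\|^2=l$ and $\E\|\langle\xi,v\rangle\xi-v\|^2=(l+1)\|v\|^2$.

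For the conditioned case let $S=\Gamma^{8K^2m}$. Let $C$ be the random class of $\theta+\sigma\xi$, let $\pi_C$ be its probability, and put $I=\log(2/\pi_C)$. For a unit vector $w$ we have $\E e^{\langle\xi,w\rangle^2/4}=\sqrt2$. Jensen's inequality therefore gives, for each class of positive probability and every unit $w$,
\[
\E[\langle\xi,w\rangle^2\mid C]\le4\log(\sqrt2/\pi_C)\le4I .
\]
Conditional Cauchy--Schwarz, followed by a supremum over $w$, gives
\[
\|\E[\xi\mid C]\|^2\le4I,\qquad\|\E[\langle\xi,v\rangle\xi\mid C]\|^2\le4I\,\E[\langle\xi,v\rangle^2\mid C].
\]
There are at most $S$ classes, so for $u\ge0$,
\[
\mathbb P(I>\log(2S)+u)=\mathbb P(\pi_C<e^{-u}/S)\le e^{-u}.
\]
Hence $\|I\|_{L^2}\le\log(2S)+\sqrt2\le\log S+3$. Since $\|\langle\xi,v\rangle^2\|_{L^2}=\sqrt3\|v\|^2$, the two squared norms have expectations at most $4(\log S+3)$ and $7(\log S+3)\|v\|^2$. The vector $\E[\langle\xi,v\rangle\xi\mid C]$ has mean $v$, so subtracting $v$ lowers its second moment. We conclude with $|\widehat F|\le B$ and $7(\log S+3)=\cH$.
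\end{proof}

\section{Proof of Theorem \ref{th:upper}}
The proof rests on two lemmas. The first analyzes \eqref{eq:alg} for the objective $\Phi$ of Lemma~\ref{lem:var}. The second bounds the effect of rounding.

\begin{lem}\label{lem:storm}
If $\cH\le\tau$, then $\frac1\tau\sum_{t<\tau}\E\|\gR\Phi_\sigma(\theta^{(t)})\|^2\le88\,\bar\sigma B^2\sigma^{-2}(\cH/\tau)^{2/3}$.
\end{lem}
\begin{proof}
By scaling we may take $B=1$. Let $A$ be in the range of $\Pi_\theta$, and let $c(s)=\mathrm{Exp}_\theta(sA)$. The Stiefel blocks of $A$ are skew-symmetric, so
\[
\langle G,c'(0)\rangle=\langle\Pi_\theta G,A\rangle,\qquad\|c'(s)\|\le2\|A\|,\qquad\|c''(s)\|\le4\|A\|^2 .
\]
By \eqref{eq:smooth}, $|(\Phi_\sigma\circ c)''|\le(4\sqrt2+4\sigma)\sigma^{-2}\|A\|^2$. Therefore
\[
\Phi_\sigma(\mathrm{Exp}_\theta A)\ge\Phi_\sigma(\theta)+\langle\gR\Phi_\sigma(\theta),A\rangle-5\bar\sigma\sigma^{-2}\|A\|^2 .
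\]
Put $A_t=\Pi_{\theta^{(t)}}G_t$ and $e_t=G_t-\nabla\Phi_\sigma(\theta^{(t)})$. Then $\|A_t-\gR\Phi_\sigma(\theta^{(t)})\|\le2\|e_t\|$. Apply the last display with $A=\eta A_t$, polarize the inner product, and use $5\bar\sigma\beta\le1/4$:
\[
\Phi_\sigma(\theta^{(t+1)})-\Phi_\sigma(\theta^{(t)})\ge\frac\eta2\Big(\|\gR\Phi_\sigma(\theta^{(t)})\|^2+\tfrac12\|A_t\|^2-4\|e_t\|^2\Big).
\]
Write $a_t=\sigma^2\E\|A_t\|^2$ and $\varepsilon_t=\sigma^2\E\|e_t\|^2$. Summing over $t<\tau$ and using $|\Phi_\sigma|\le1$ gives
\begin{equation}\label{eq:ascent}
\sigma^2\sum_t\E\|\gR\Phi_\sigma(\theta^{(t)})\|^2\le\frac4\beta-\frac12\sum_ta_t+4\sum_t\varepsilon_t .
\end{equation}

Given the past, the $\mathcal D_2$ term in \eqref{eq:alg} has mean
\[
\int_0^1\nabla^2\Phi_\sigma(\theta^{(t)}+uv_t)v_t\,du=\nabla\Phi_\sigma(\theta^{(t+1)})-\nabla\Phi_\sigma(\theta^{(t)}).
\]
The proof of Lemma~\ref{lem:var} bounds its second moment for every value of $U_t$, so its variance is at most $\cH\sigma^{-4}\|v_t\|^2$. It is conditionally independent of the $\mathcal D_1$ term. Clipping cannot increase the error, because the true gradient lies in the clipping ball by \eqref{eq:smooth}. Since $\|v_t\|\le2\eta\|A_t\|$, we obtain
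\[
\varepsilon_0\le\cH/\tau,\qquad\varepsilon_{t+1}\le(1-\alpha)\varepsilon_t+4\cH\beta^2a_t+\alpha^2\cH .
\]
Summing this recursion gives
\[
\sum_t\varepsilon_t\le\frac{\cH}{\alpha\tau}+\frac{4\cH\beta^2}{\alpha}\sum_ta_t+\alpha\cH\tau .
\]
Insert this in \eqref{eq:ascent}. Since $16\cH\beta^2/\alpha\le1/25$, the terms $a_t$ can be dropped. After division by $\tau$, the right side is at most
\[
\frac4{\beta\tau}+\frac{4\cH}{\alpha\tau^2}+4\alpha\cH=80\bar\sigma\Big(\frac\cH\tau\Big)^{2/3}+4\Big(\frac\cH\tau\Big)^{4/3}+4\Big(\frac\cH\tau\Big)^{2/3}.\qedhere
\]
\end{proof}

We now fix the rounding level. Put
\[
u=\sqrt{2\log(32\tau)},\qquad\omega=1+\sigma\big(2\sqrt{\max(d,m,n)}+u\big),\qquad\bar b=\|\bb^{(0)}\|+\tau+\omega .
\]
Let $w=1$ in the orthogonal convention and $w=1+\sigma(2\sqrt n+u)$ in the literal one. Set
\begin{equation}\label{eq:Gamma}
\Gamma=\Big\lceil\max\big\{2\tau,\ m,\ L_1,\ L_2/M,\ 1+\|\bs_0\|,\ \|\env^{(1)}(0,0)\|,\ \omega^2e^w\bar b\big\}\Big\rceil .
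\end{equation}
Then $\log\Gamma=O(\Lambda)$.

\begin{lem}\label{lem:round}
Under Assumptions \ref{as:env} and \ref{as:f}, if $\theta\in\D$ and $\|\bb\|\le\|\bb^{(0)}\|+\tau$, then
$\E\big[(F-\widehat F)(\theta+\sigma\xi)^2\big]\le B^2/\tau$.
\end{lem}
\begin{proof}
An $i\times j$ standard Gaussian matrix has expected operator norm at most $\sqrt i+\sqrt j$, and its operator norm exceeds $\sqrt i+\sqrt j+u$ with probability at most $e^{-u^2/2}$ \cite{ds}. Apply this to the perturbations of $\bO_1,\bO_2,\bb,\bW_0$. Outside an event of probability $1/(8\tau)$, the perturbed network satisfies
\[
\|\bO_1\|_{\rm op},\|\bO_2\|_{\rm op}\le\omega,\qquad\|\bb\|\le\bar b,\qquad\|\bW_i\|_{\rm op}\le w\quad\text{for all }i .
\]
This holds whatever $\mathbf N$ and $\mathbf Q$ are. Fix such a network $g$. Each layer is $(1+w/N)$-Lipschitz, and $\|\bx_i\|\le(1+w/N)\|\bx_{i-1}\|+\bar b/N$. Thus $g$ has Lipschitz constant at most $\omega^2e^w\le\Gamma$, and $\|g(0)\|\le\omega e^w\bar b\le\Gamma$.

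Along the unrounded rollout, $\|\ba_k\|\le\Gamma(1+\|\bs_k\|)$ and
\[
1+\|\bs_{k+1}\|\le1+\Gamma+\Gamma(\|\bs_k\|+\|\ba_k\|)\le(1+\Gamma+\Gamma^2)(1+\|\bs_k\|)\le\Gamma^3(1+\|\bs_k\|).
\]
Hence $\|\ba_k\|\le\Gamma^{3k+2}\le\Gamma^{3K}$ for $k<K$, and the unrounded actions lie in the clipping cube.

Mark the rounded rollout with hats. Clipping is nonexpansive, so
\[
\|\widehat\ba_k-\ba_k\|\le\Gamma\|\widehat\bs_k-\bs_k\|+\delta,\qquad\delta=\sqrt m\,\Gamma^{-3K}.
\]
The distances $d_k=\|\widehat\bs_k-\bs_k\|+\|\widehat\ba_k-\ba_k\|$ satisfy $d_0\le\delta$ and $d_{k+1}\le(\Gamma+\Gamma^2)d_k+\delta$. By induction $d_k\le\Gamma^{3k}\delta$. Consequently
\[
|F-\widehat F|\le KL_2\sqrt m\,\Gamma^{-3}\le B/\Gamma\le B/(2\tau).
\]
On the exceptional event $|F-\widehat F|\le2B$. The expectation is thus at most $B^2/(4\tau^2)+B^2/(2\tau)\le B^2/\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
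If $\cH>\tau$, the claim follows from $\|\gR F_\sigma\|\le2B/\sigma$. Assume $\cH\le\tau$. Part (b) is Lemma~\ref{lem:storm}.

For part (a), each step moves $\bb$ by at most $\eta B/\sigma=\beta\sigma\le1$. Lemma~\ref{lem:round} therefore applies at every iterate of every run. Together with \eqref{eq:smooth} it gives
\[
\|\gR F_\sigma(\theta^{(t)})-\gR\widehat F_\sigma(\theta^{(t)})\|\le\frac{2B}{\sigma\sqrt\tau}\le\frac{2B}\sigma\Big(\frac\cH\tau\Big)^{1/3}.
\]
Combine this with Lemma~\ref{lem:storm} by Minkowski's inequality, and use $(\sqrt{88}+2)^2<130$.
\end{proof}

\section{Proof of Theorem \ref{th:lower}}
We build a function $h$ on $\R^m$ whose near-stationary points are hidden, and a function $H$ whose Gaussian smoothing is nearly $h$. We then show that noisy values of $H$ reveal the hidden data slowly. Finally we turn these noisy values into a deterministic reward. Notation introduced in this section is local to it.

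\paragraph{Parameters:} Fix an odd integer $p\ge30/\gamma$, and put $k_0=4(p+3)$ and $\kappa=2^{-p-2}$. Let $R$ be the largest odd integer with $R^{p+2}\le m$. Let $D$ be the least integer with $R^{p+3D}\ge\tau$. Let $q$ be the largest integer with $1+D+2R+2Rqp\le m$. Set
\[
T=R^D,\qquad\rho=2R^2,\qquad\varsigma=R^{-2},\qquad\sigma=\varsigma/\rho,\qquad\mathcal C=[-2\rho,2\rho]^m .
\]
All asymptotics are as $m\to\infty$, with constants depending only on $p$ and $k_1$. For large $m$ we have $\sigma\ge m^{-\gamma}$ and
\begin{equation}\label{eq:par}
(p+3)^2\le D=O(1),\qquad q=\Theta(R^{p+1}),\qquad qT^3\ge4(\tau+1),\qquad T^3=O(R^5\tau/m).
\end{equation}

Write $S_{a,b}$ for a smooth nonincreasing function equal to $1$ on $(-\infty,a]$ and to $0$ on $[b,\infty)$. All these are affine reparametrizations of one fixed function. Fix also a smooth, odd, nondecreasing $\phi$ with $\phi(s)=s$ for $|s|\le1/2$ and $\phi(s)=1$ for $s\ge2$.

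\paragraph{A long path in a small cube:} Choose a smooth $Z:\R\to[0,R]$ whose derivatives of each fixed order are $O(R)$, such that:
\begin{itemize}
\item $Z=0$ on $(-\infty,0]$ and within $1/4$ of each even integer in $[0,R]$;
\item $Z=R$ on $[R,\infty)$ and within $1/4$ of each odd integer in $[0,R]$.
\end{itemize}
For $x\in\R^D$ let $r=(r_2,\dots,r_D)$, where $r_j=x_j-Z(x_{j-1})$. The \emph{tube} is the set $\{\|r\|<1/20\}$.

A \emph{cell} is a string $(c_1,\dots,c_D)\in\{0,\dots,R-1\}^D$. Put $\tilde c_j=c_j$ if $c_1+\dots+c_{j-1}$ is even, and $\tilde c_j=R-1-c_j$ otherwise. We identify the cell with its position $c=1+\sum_jR^{D-j}\tilde c_j\in\{1,\dots,T\}$ in the reflected Gray code.

Let $I_a=[a,a+1]$ for $0\le a<R-1$, and $I_{R-1}=[R-1,\infty)$. Cell $c$ is \emph{near} $x$ if $\mathrm{dist}(x_j,I_{c_j})<1/4$ for all $j$. At most $2^D$ cells are near any point. Define the smooth bumps
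\[
\chi_c(x)=\prod_jS_{1/16,1/8}(\mathrm{dist}(x_j,I_{c_j})),\qquad\tilde\chi_c(x)=\prod_jS_{1/8,1/5}(\mathrm{dist}(x_j,I_{c_j})).
\]
We have $\tilde\chi_c=1$ on the support of $\chi_c$. Both bumps vanish in a neighborhood of $x$ unless $c$ is near $x$.

\begin{lem}\label{lem:gray}
Let $x$ lie in the tube. Any two distinct cells near $x$ are consecutive. If $x_1\ge0$, some $\chi_c$ equals $1$ in a neighborhood of $x$, and $c$ can be chosen with $x_1\in I_{c_1}$. If $x_1<0$, only cell $1$ can be near $x$.
\end{lem}
\begin{proof}
Let $j$ be the first position at which two near cells differ. Their $j$th digits are $a-1$ and $a$ for an integer $a$ with $|x_j-a|<1/4$. By induction, all later coordinates of $x$ are within $1/20$ of $0$ if $a$ is even, and of $R$ if $a$ is odd. So all later digits of both cells equal $0$ in the first case and $R-1$ in the second. Both values are even. It follows from the definition that the cell with the smaller $\tilde c_j$ has $\tilde c_i=R-1$ for all $i>j$, while the other has $\tilde c_i=0$. The cells are therefore consecutive.

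In the tube $x_j>-1/20$ for $j\ge2$, which gives the second claim. If $x_1<0$, then $|x_j|<1/20$ for all $j\ge2$, which gives the third.
\end{proof}

\paragraph{Keys, shares and the hard function:} Independently for each cell $c$, draw a uniform \emph{key} $v_c\in\{\pm1\}^R$. Given $v_c$, draw independent rows of \emph{shares} $u_{c,j,i}\in\{\pm1\}^p$ for $j\le R$ and $i\le q$. Each row is uniform subject to the product of its entries being $v_{c,j}$.

Write a point of $\R^m$ as $y=(y_0,w)$, where $y_0\in\R$ and $w=(x,t,z,t')$. Here $x\in\R^D$. The part $t$ has coordinates $t_{e,j}$ for $e\in\{0,1\}$ and $j\le R$. The part $z$ has rows $z_{e,j,i}\in\R^p$ for $i\le q$. The part $t'$ holds the remaining $O(R)$ coordinates. Cell $c$ uses the register $e(c)=c\bmod2$.

Put $\zeta=\sqrt q\,z$, and define $A:\R\to\R$ by $A(-2)=0$ and $A'=2S_{R-1,R}$. Let
\begin{align*}
\mu_c&=\frac1R\sum_jv_{c,j}\,\phi(t_{e(c),j}),\\
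U&=\big(1-S_{-2,-1}(x_1)\big)\big(1-S_{1/40,1/30}(\|r\|)\big)+\sum_c\chi_c(x)\,S_{\kappa/20,\kappa/10}(\mu_c),\\
\ell&=S_{3/5,4/5}(U)\sum_c\tilde\chi_c(x)\,\frac1q\sum_{j,i}\langle u_{c,j,i},\zeta_{e(c),j,i}\rangle,\\
E&=-\frac{\|t\|^2+\|t'\|^2}2+\frac1q\sum_{e,j,i}\Big(\kappa\,\phi(t_{e,j})\prod_{\nu=1}^p\zeta_{e,j,i,\nu}-\frac1{p+1}\sum_{\nu=1}^p\zeta_{e,j,i,\nu}^{p+1}\Big),\\
\psi(w)&=TR^2\Big(A(x_1)\,S_{1/5,2/5}(U)-x_1-\|r\|^2\Big)+\ell+E,\\
h(y)&=\phi(y_0)\,\frac{TR^7+\psi(w)}{TR^8}.
\end{align*}
The function $U$ detects that $x$ is off the tube or that $t$ holds a wrong key. The term $\ell$ is the hint, which pulls $\zeta$ toward the shares. The term $E$ contains no secret and pushes $t$ toward the products of the rows of $\zeta$. We say that $y$, or $w$, \emph{opens} cell $c$ if $\mu_c\ge\kappa/20$.

For each fixed $k$ we have
\begin{equation}\label{eq:der}
|\psi|=O(TR^6)\ \text{ on }\mathcal C,\qquad|\Delta^kh(y)|=O(R^{3k-1})\,(1+\|y\|_\infty/\rho)^{p+1}\ \text{ on }\R^m.
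\end{equation}
Indeed, the first term of $\psi$ is $O(TR^6)$ on $\mathcal C$. The terms involving $z$ are locally a sum of $O(Rq)$ monomials in $z$, each of degree at most $p+1$ and confined to one row. Their absolute values on $\mathcal C$ add up to $O(R(\sqrt q\rho)^{p+1})=O(T)$, by \eqref{eq:par}. The Laplacian in $z$ changes this bound by a constant factor. There are $O(R)$ other coordinates, and each differentiation in one of them costs a factor $O(R)$. Outside $\mathcal C$ all terms grow with degree at most $p+1$. This proves \eqref{eq:der}.

The same count bounds each first partial derivative of $\Delta^kh$, with one more factor $R$. All these bounds persist if shares are replaced by numbers in $[-1,1]$, or if some factors $S_{\kappa/20,\kappa/10}(\mu_c)$ are replaced by $1$.

Call a block $w_I$ of $w$ \emph{large} if it is a coordinate of $x$ of absolute value at least $2R$, a coordinate of $(t,t')$ of absolute value at least $2$, or the whole of $z$ with $\|z\|\ge R$. If $\|w\|\ge R^2$, some block is large.

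\begin{lem}\label{lem:coer}
A large block satisfies $\langle w_I,\nabla_I\psi\rangle\le-\|w_I\|$.
\end{lem}
\begin{proof}
For a large coordinate $s$ of $(t,t')$ we have $\phi'(s)=0$, so $\partial_s\psi=-s$.

If $|x_j|\ge2R$, then $Z'(x_j)=0$, and $U$ and $\ell$ are locally independent of $x_j$. For $j\ge2$ this gives $\partial_{x_j}\psi=-2TR^2r_j$, where $r_j$ has the sign of $x_j$ and $|r_j|\ge R$. For $x_1\ge2R$ it gives $\partial_{x_1}\psi=-TR^2$. For $x_1\le-2R$ we have $U=0$ and $\partial_{x_1}\psi=TR^2$.

Finally, $p+1$ is even, and in each row the term $-\sum_\nu\zeta_\nu^{p+1}$ dominates the terms of degrees $1$ and $p$. Hence
\[
\langle z,\nabla_z\psi\rangle\le\frac1q\sum_{e,j,i}\big(O(1)-\|\zeta_{e,j,i}\|^2\big)=O(R)-\|z\|^2,
\]
which is at most $-\|z\|$ when $\|z\|\ge R$.
\end{proof}

\begin{lem}\label{lem:crit}
If $\|\nabla\psi(w)\|\le1/R$, then $w$ opens a cell $c>T/2$.
\end{lem}
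\begin{proof}
Lemma~\ref{lem:coer} gives $\|z\|<R$. By Cauchy--Schwarz, each average $\frac1q\sum_{j,i}\langle u_{c,j,i},\zeta_{e(c),j,i}\rangle$ is $O(R^{3/2})$. Since $\|\nabla_xU\|=O(R)$, we get $\|\nabla_x\ell\|=O(R^{5/2})$. Define two directions in the $x$ variables by
\[
X_1=1,\quad X_j=Z'(x_{j-1})X_{j-1},\qquad\qquad Y_1=0,\quad Y_j=r_j+Z'(x_{j-1})Y_{j-1}.
\]
They satisfy $\partial_Xr=0$ and $\partial_Yr=r$, with $\|X\|=O(T/R)$ and $\|Y\|=O(T\|r\|/R^2)$.

\emph{Step 1: $U\le2/5$.} Otherwise $S_{1/5,2/5}(U)$ vanishes locally and $\partial_X\psi=-TR^2+O(TR^{3/2})$. This contradicts $|\partial_X\psi|\le\|X\|/R$. In particular, $S_{3/5,4/5}(U)=1$ locally.

\emph{Step 2: $\mu_c\ge\kappa/4$ whenever $x$ is in the support of $\chi_c$.} For such $c$ we have $x_1>-1$, so Step 1 places $x$ in the tube. By Lemma~\ref{lem:gray}, $c$ is the only near cell that uses the register $e=e(c)$. Moreover $\tilde\chi_c(x)=1$. Fix $j$ and $i$, and abbreviate $\zeta=\zeta_{e,j,i}$, $u=u_{c,j,i}$, $v=v_{c,j}$ and $s=t_{e,j}$. The gradient of $\psi$ in the row $z_{e,j,i}$ is $q^{-1/2}\varrho$, where
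\[
\varrho_\nu=u_\nu-\zeta_\nu^p+\kappa\phi(s)\prod_{\nu'\ne\nu}\zeta_{\nu'} .
\]
We claim that
\begin{equation}\label{eq:decode}
v\prod_\nu\zeta_\nu\ge\tfrac34-64(2^p+1)\|\varrho\|^2 .
\end{equation}
Let $\zeta_*=\max_\nu|\zeta_\nu|$. The left side is at least $-\zeta_*^p$. If $\zeta_*\ge2$, then $\|\varrho\|\ge\zeta_*^p/2$, so $\|\varrho\|^2\ge\zeta_*^p+1$ and \eqref{eq:decode} holds. It also holds if $\zeta_*<2$ and $\|\varrho\|>1/8$. In the remaining case, since $p$ is odd,
\[
(u_\nu\zeta_\nu)^p=u_\nu\zeta_\nu^p\ge1-\tfrac18-\kappa2^{p-1}=\tfrac34\quad\text{for every }\nu .
\]
Then $v\prod_\nu\zeta_\nu=\prod_\nu u_\nu\zeta_\nu\ge3/4$, which proves the claim.

Let $P=\frac1q\sum_i\prod_\nu\zeta_{e,j,i,\nu}$. Averaging \eqref{eq:decode} over $i$ gives $vP\ge3/4-O(\|\nabla\psi\|^2)\ge1/2$. Next,
\[
v\,\partial_s\psi=-vs+\phi'(s)(\kappa vP+\lambda),\qquad\lambda=TR\,A(x_1)\,S'_{1/5,2/5}(U)\,\chi_c(x)\,S'_{\kappa/20,\kappa/10}(\mu_c)\ge0 .
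\]
This is at least $1/2$ if $vs<-1/2$, and at least $\kappa/4$ if $-1/2\le vs\le\kappa/4$. Both contradict $\|\nabla\psi\|\le1/R$. So $vs>\kappa/4$ for every $j$, and $\mu_c\ge\kappa/4$.

\emph{Step 3: $U=0$ locally.} By Step 2, the sum over cells in $U$ vanishes locally. The remaining term is nondecreasing along $Y$, and $A(x_1)\ge0$ wherever that term is nonzero. Hence
\[
-\|Y\|/R\le\partial_Y\psi\le-2TR^2\|r\|^2+O(TR^{1/2}\|r\|).
\]
This gives $\|r\|=O(R^{-3/2})<1/40$, as required.

\emph{Step 4.} Now $\partial_X\psi=TR^2(A'(x_1)-1)+O(TR^{3/2})$, which forces $R-1<x_1<R$. Lemma~\ref{lem:gray} provides a cell with $\chi_c(x)=1$ and $c_1=R-1$. Its position exceeds $T/2$, and it is opened by Step 2.
\end{proof}

For $\|y\|\le\rho$ define the seminorm $|G|_y=(\|G\|^2-\langle G,y\rangle^2/\rho^2)^{1/2}$ on $\R^m$. For every nonzero $V\perp y$ it satisfies $|\langle G,V\rangle|/\|V\|\le|G|_y\le\|G\|$.

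\begin{lem}\label{lem:ball}
If $\|y\|\le\rho$ and $|\nabla h(y)|_y\le R^{-11}/T$, then $y$ opens a cell $c>T/2$.
\end{lem}
\begin{proof}
Let $G=TR^8\nabla h(y)=\big(\phi'(y_0)(TR^7+\psi),\ \phi(y_0)\nabla\psi\big)$, so that $|G|_y\le R^{-3}$. By \eqref{eq:der}, $TR^7+\psi\ge1$.

Suppose a block $w_I$ is large. Let $V=(\|w_I\|^2,-y_0w_I)$, with zeros in the other coordinates. Then $V\perp y$ and $\|V\|\le\rho\|w_I\|$. Lemma~\ref{lem:coer} gives
\[
\langle G,V\rangle\ge\big(\phi'(y_0)+y_0\phi(y_0)\big)\|w_I\|\ge\|w_I\|/4 .
\]
Thus $|G|_y\ge1/(4\rho)$, a contradiction. So no block is large, and $\|w\|<\rho/2$.

If $|y_0|\ge2$, the first coordinate of $G$ vanishes. Otherwise $\|y\|\le3\rho/4$. In both cases $|\langle G,y\rangle|\le\frac34\rho\|G\|$, so $\|G\|\le2|G|_y\le2R^{-3}$. The first coordinate of $G$ now forces $|y_0|>1/2$. Hence $|\phi(y_0)|\ge1/2$ and $\|\nabla\psi\|\le4R^{-3}$, and Lemma~\ref{lem:crit} applies.
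\end{proof}

\paragraph{Undoing the smoothing:} Let $J=D+14$, and define
\[
H^{[s]}=\sum_{k<J}\frac{(-s/2)^k}{k!}\Delta^kh,\qquad H=H^{[\varsigma^2]} .
\]
The value $H(y)$ depends only on $h$ in an arbitrarily small neighborhood of $y$.

\begin{lem}\label{lem:deconv}
We have $|H|\le1/2$ on $\mathcal C$. For $\|y\|\le\rho$, $\|\nabla H_\varsigma(y)-\nabla h(y)\|=O(R^{-13}/T)$.
\end{lem}
\begin{proof}
By \eqref{eq:der}, the $k$th term of $H$ is $O(R^{-k-1})$ on $\mathcal C$. This proves the first claim. Let $P_s$ denote Gaussian smoothing with variance $s$. The heat equation and telescoping give
\[
\partial_s\big(P_sH^{[s]}\big)=\frac{(-s/2)^{J-1}}{2\,(J-1)!}\,P_s\Delta^Jh .
\]
For $s\le\varsigma^2$, every fixed moment of $\sqrt s\|\xi\|_\infty$ is $O(1)$. So \eqref{eq:smooth} and \eqref{eq:der} give $\|\nabla P_s\Delta^Jh(y)\|=O(s^{-1/2}R^{3J-1})$. Integrating over $0<s<\varsigma^2$ bounds the error by $O(\varsigma^{2J-1}R^{3J-1})=O(R^{1-J})$.
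\end{proof}

The next lemma shows that products of shares are hard to learn, even adaptively.

\begin{lem}\label{lem:xor}
Let $u\in\{\pm1\}^p$. Signs $\mathsf Y_1,\dots,\mathsf Y_Q$ are drawn in turn with conditional means $b_k+\langle a_k,u\rangle$. Here $b_k$ and $a_k$ are functions of the earlier signs, $|b_k|\le1/2$ and $\|a_k\|_\infty\le a$. Let $\mathbb P_\pm$ be the law of the signs when $u$ is uniform subject to $\prod_\nu u_\nu=\pm1$. Then
\[
\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\sinh(2pQa^2)^{p/2}.
\]
\end{lem}
\begin{proof}
Let $\mathbb P_0$ be the law for $u=0$. The likelihood ratio of the first $k$ signs with respect to $\mathbb P_0$ is
\[
L_k(u)=\prod_{i\le k}\big(1+\langle a_i,u\rangle\mathsf Z_i\big),\qquad\mathsf Z_i=\frac{\mathsf Y_i}{1+b_i\mathsf Y_i}.
\]
Under $\mathbb P_0$, $\mathsf Z_i$ has conditional mean $0$ and conditional variance $1/(1-b_i^2)\le2$. Expand $L_k(u)=\sum_{I\subseteq[p]}\widehat L_k(I)\prod_{\nu\in I}u_\nu$. Then
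\[
\widehat L_k(I)=\widehat L_{k-1}(I)+\mathsf Z_k\sum_\nu a_{k,\nu}\widehat L_{k-1}(I\triangle\{\nu\}).
\]
By orthogonality and Cauchy--Schwarz, $\omega_k(I)=\E_0\widehat L_k(I)^2$ satisfies
\[
\omega_k(I)\le\omega_{k-1}(I)+2pa^2\sum_\nu\omega_{k-1}(I\triangle\{\nu\}),\qquad\omega_0=\mathbf 1_{\{\emptyset\}} .
\]
Let $\mathcal A$ be the adjacency matrix of the $p$-cube. We get $\omega_Q\le e^{2pQa^2\mathcal A}\omega_0$ entrywise. This exponential is a tensor product of $p$ two-by-two matrices, so $\omega_Q([p])\le\sinh(2pQa^2)^p$. The densities of $\mathbb P_\pm$ are $\widehat L_Q(\emptyset)\pm\widehat L_Q([p])$. Their total variation distance is therefore $\E_0|\widehat L_Q([p])|\le\omega_Q([p])^{1/2}$.
\end{proof}

A \emph{noisy query} at $y\in\mathcal C$ returns a fresh sign with mean $H(y)$.

\begin{lem}\label{lem:hard}
Let an algorithm make at most $\tau$ noisy queries and return a point of $\mathcal C$. The probability that this point opens a cell $c>T/2$ is $o(1)$, uniformly over algorithms.
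\end{lem}
\begin{proof}
We may fix the algorithm's random seed, and we count its output as one more query. Define $H^{(i)}$ like $H$, with two changes: replace $S_{\kappa/20,\kappa/10}(\mu_c)$ by $1$ for $c>i$, and replace the shares $u_c$ by $0$ for $c>i+1$.

\emph{Locality.} If $y$ opens no cell beyond $i$, then $H(y)=H^{(i)}(y)$. The first change has no effect in a neighborhood of $y$. For the second, suppose a cell $c>i+1$ is near $x$, so that $x_1>-1/4$. If $x$ is outside the tube, then $U\ge1$ locally. If $x$ is in the tube, Lemma~\ref{lem:gray} gives $x_1\ge0$ and a cell $c'\ge c-1>i$ with $\chi_{c'}=1$ locally. Again $U\ge1$ locally. In both cases $\ell$ vanishes near $y$ whatever the shares are.

\emph{A modified oracle.} Keep a counter $i$, initially $0$. When a query opens cell $i+1$, increase the counter by one. Then answer with mean $H^{(i)}(y)$, using the current counter. Call a query \emph{lucky} if it opens a cell $c\ge i+2$, where $i$ is the counter before the query. The keys of those cells have not yet been used. By Hoeffding's inequality, a point chosen independently of $v_c$ opens $c$ with probability at most $e^{-\kappa^2R/800}$. So a lucky query occurs with probability at most $(\tau+1)Te^{-\kappa^2R/800}=o(1)$. By locality, the modified and true oracles can be coupled to agree until such a query occurs.

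\emph{One phase.} Let $Q=qT^2$. Condition on the history up to the moment the counter becomes $i$, and on the data of cells $1,\dots,i$. The pair $(v_{i+1},u_{i+1})$ still has its prior law. The function $H^{(i)}$ depends on this pair only through $u_{i+1}$, and it is affine in $u_{i+1}$. It is bounded by $1/2$ on $\mathcal C$, also when a row of shares is set to zero.

In $h$, the coefficient of one share is a product of cutoffs and one coordinate of $z$, divided by $\sqrt q\,TR^8$. By the count that proved \eqref{eq:der}, its coefficient in $H^{(i)}(y)$ has absolute value at most
\[
a=O\big(R^{-6}/(T\sqrt q)\big),\qquad\text{so that}\qquad Qa^2=O(R^{-12}).
\]
Consider a run in which the next $Q$ answers all come from $H^{(i)}$. Take any two values of the key $v_{i+1}$. Pass from one to the other by changing the prescribed products of the $Rq$ rows one at a time. At each change, condition on the other rows and apply Lemma~\ref{lem:xor}. The two laws of the $Q$ answers differ in total variation by at most $Rq\cdot O(R^{-6p})=o(1)$.

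Up to this error, the next $Q$ queries are independent of $v_{i+1}$. One of them therefore opens cell $i+1$ with probability at most $o(1)+Qe^{-\kappa^2R/800}=o(1)$. The modified oracle agrees with this run until that happens. Thus each phase ends within $Q$ queries with conditional probability $o(1)$. Call such a phase \emph{short}.

\emph{Counting phases.} If no query is lucky, opening a cell beyond $T/2$ requires more than $T/2$ completed phases. Since $\tau+1\le QT/4$ by \eqref{eq:par}, at least $T/4$ of them must be short. The expected number of short phases is $o(T)$. Markov's inequality finishes the proof.
\end{proof}

\paragraph{Freezing the noise:} Tile $\mathcal C$ by cubes of side $\delta=R^{-C_1}$, where $C_1$ is a large integer constant. Given the keys and shares, attach to each cube $\square$ an independent sign $\mathsf Y_\square$ whose mean is the value of $H$ at the center of $\square$. Define
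\[
\mathsf r(y)=\mathsf Y_\square\min\big(1,\ \mathrm{dist}(y,\partial\square)/\delta^2\big)\quad\text{for }y\in\square,
\]
and $\mathsf r=0$ outside $\mathcal C$. This function is bounded by $1$ and is $\delta^{-2}$-Lipschitz. An exact evaluation of $\mathsf r$ can be simulated with at most one noisy query, by remembering the signs already seen.

\begin{lem}\label{lem:freeze}
For large enough $C_1$, with probability $1-o(1)$,
$\ \sup_{\|y\|\le\rho}\|\nabla\mathsf r_\varsigma(y)-\nabla h(y)\|=O(R^{-13}/T)$.
\end{lem}
\begin{proof}
Put $\varepsilon=R^{-13}/T$ and condition on the keys and shares. Let $\bar{\mathsf r}$ be the mean of $\mathsf r$ over the signs. Fix $y$ with $\|y\|\le\rho$.

The point $y+\varsigma\xi$ falls within $\delta^2$ of a face of the tiling with probability $O(mR^4\delta)$. It leaves $\mathcal C$ with probability at most $2me^{-\rho^2/(2\varsigma^2)}$, and $\|H(y+\varsigma\xi)\|_{L^4}=O(1)$ by \eqref{eq:der}. Elsewhere $|\bar{\mathsf r}-H|=O(m\delta)$, since each partial derivative of $H$ is $O(1)$ on $\mathcal C$. By \eqref{eq:smooth}, $\|\nabla\bar{\mathsf r}_\varsigma(y)-\nabla H_\varsigma(y)\|\le\varepsilon$ for large $C_1$.

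Next, $\nabla(\mathsf r-\bar{\mathsf r})_\varsigma(y)=\sum_\square(\mathsf Y_\square-\E\mathsf Y_\square)V_\square$ for deterministic vectors $V_\square$. Each cube has Gaussian mass at most $(\delta/\varsigma)^m$. So \eqref{eq:score} and Cauchy--Schwarz give
\[
\|V_\square\|^2\le\varsigma^{-2}(\delta/\varsigma)^m\,\E\big[\|\xi\|^2\mathbf 1\{y+\varsigma\xi\in\square\}\big].
\]
The sum therefore has second moment at most $m\varsigma^{-2}(\delta/\varsigma)^m$. By \eqref{eq:smooth}, it is $3\varsigma^{-2}$-Lipschitz in $y$. The ball has an $\varepsilon\varsigma^2$-net with at most $(3\rho/(\varepsilon\varsigma^2))^m$ points. By Chebyshev's inequality and a union bound, the norm of the sum exceeds $4\varepsilon$ somewhere in the ball with probability at most
\[
\frac m{\varepsilon^2\varsigma^2}\Big(\frac{3\rho\delta}{\varepsilon\varsigma^3}\Big)^m,
\]
which is $o(1)$ for large $C_1$. We conclude with Lemma~\ref{lem:deconv}.
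\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Take $K=1$, $\bs_0=0$ and $f(x)=\min(|x|,c_0)$, where $c_0=(n\tau)^{-C_2}$ for a large constant $C_2$. Define
\[
\env^{(1)}\equiv0,\qquad\env^{(2)}(\bs,\ba)=\mathsf r\big(\rho\,\ba/(c_0\sqrt n)\big).
\]
Assumptions \ref{as:env} and \ref{as:f} hold with $M=L_1=1$ and $L_2\le(n\tau)^C$.

Let $\mathbf e=n^{-1/2}(1,\dots,1)^\top$ and $F^*(\theta)=\mathsf r(\rho\,\bO_2\mathbf e)$. Since $\bx_0=0$, all coordinates of all $\bx_i$ lie in $[0,c_0]$. Suppose that $\min_j|\bb_j|\ge c_0(1+\sqrt n\|\bW_1\|_{\rm op})$. Then every activation equals $c_0$, so $\bx_N=c_0\sqrt n\,\mathbf e$ and $F=F^*$.

For $\theta\in\D$, the perturbed network has $\E\|\bW_1\|_{\rm op}\le1+2\sqrt n$, and its bias is independent of its weights. The condition thus fails at $\theta+\sigma\xi$ with probability at most $4n^2c_0/\sigma$. By \eqref{eq:smooth}, for large $C_2$ and all $\theta\in\D$,
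\begin{equation}\label{eq:embed}
\sigma\|\gR F_\sigma(\theta)-\gR F^*_\sigma(\theta)\|\le8n\sqrt{c_0/\sigma}\le R^{-14}/T .
\end{equation}

For $\theta\in\D$ put $y=\rho\,\bO_2\mathbf e$, so that $\|y\|\le\rho$, and let $G=\nabla\mathsf r_\varsigma(y)$. Since $\rho\sigma=\varsigma$, we have $F^*_\sigma(\theta)=\mathsf r_\varsigma(y)$. Its gradient is $\rho G\mathbf e^\top$ in the block $\bO_2$ and zero in the other blocks.

If $m\ge n$, then $\|y\|=\rho$ and the Riemannian gradient is $Gy^\top-yG^\top$. If $m<n$, it is $\rho(\bO_2^\top G\mathbf e^\top-\mathbf eG^\top\bO_2)$, and $\|\bO_2^\top G\|=\|G\|$. In both cases its squared norm is $2(\rho^2\|G\|^2-\langle G,y\rangle^2)$. That is,
\begin{equation}\label{eq:riem}
\sigma\|\gR F^*_\sigma(\theta)\|=\sqrt2\,\varsigma\,|G|_y .
\end{equation}

Run the algorithm on this random environment, and let $y$ correspond to its output $\widehat\theta$. By Lemma~\ref{lem:hard}, with probability $1-o(1)$ the point $y$ opens no cell beyond $T/2$. Lemma~\ref{lem:ball} then gives $|\nabla h(y)|_y>R^{-11}/T$. Combining Lemma~\ref{lem:freeze}, \eqref{eq:embed} and \eqref{eq:riem}, we find that with probability $1-o(1)$,
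\[
\sigma\|\gR F_\sigma(\widehat\theta)\|\ge R^{-13}/T .
\]
Averaging over the random environment, some fixed environment satisfies
\[
\sigma^2\,\E\|\gR F_\sigma(\widehat\theta)\|^2\ge\frac{R^{-26}}{2T^2}\ge R^{-30}\Big(\frac m\tau\Big)^{2/3}\ge m^{-\gamma}\Big(\frac m\tau\Big)^{2/3}
\]
for large $m$. The second inequality uses \eqref{eq:par}, and the third uses $R^p\le m$ and $p\ge30/\gamma$.
\end{proof}

\end{document}
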